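# A Short Stability Proof for Averaged Predictor Feedback of Input-Delayed Switched Linear Systems with Nearby Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a switched linear plant has an input delay and its future modes are unknown, one can apply the average of the predictor feedbacks designed for the individual modes. Katsanikakis and Bekiaris-Liberis proved that this law is exponentially stabilizing if the delay-free closed loops share a quadratic Lyapunov function and the modes' matrices and gains are sufficiently close. We give a short, self-contained proof of their theorem. Each mode regards the true plant as its own model plus a small disturbance, so one use of the variation-of-constants formula gives its prediction error. Inserting this error into the delay-free Lyapunov inequality yields stability. The proof needs no predictor for the switched plant, no estimate of differences of matrix exponentials, no inverse backstepping transformation, and no Lyapunov functional. It applies to all measurable switching signals. Its explicit closeness threshold is independent of the dwell time and covers every case admitted by the inequalities of the original proof.

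## I. Introduction

Delayed actuation and changes of operating regime often occur together, as in a vehicle that alternates between throttle and brake. For a time-invariant linear plant, predictor feedback compensates an input delay of any length [1], [2]. For a switched plant, exact prediction requires the switching signal one delay interval ahead, which the controller usually does not have.

Robustness of predictor feedback to an inexact model has been studied mainly for a single predictor. Uncertain plant matrices are treated by the reduction method in [3], and constant errors in matrices and delays by a Lyapunov–Krasovskii functional in [4]. Measurable perturbations of the delay are treated by a small-gain argument in [5]. For switched plants, a predictor for one average model is used in [6].

The result considered here is Theorem 2.1 of Katsanikakis and Bekiaris-Liberis [7], whose controller, motivated by [8], averages the predictor feedbacks of all modes. Its proof takes six lemmas and an inequality for matrix exponentials. It constructs the exact predictor of the switched plant, a backstepping transformation, and the inverse transformation. It then compares products of exponentials by induction on the number of switches, proves a norm equivalence, and differentiates a Lyapunov functional. The sequel [9], which treats controllers that exploit a known dwell time, also proceeds through the exact predictor and backstepping. These are the closest proofs known to us.

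We instead compare each mode's prediction with the state that the plant actually reaches. The difference is one integral, in which switching enters only through a disturbance with a pointwise bound. Switching instants therefore play no role, and two short estimates prove the theorem under the same Lyapunov and closeness hypotheses. The tools are classical. The prediction-error formula is standard for time-invariant plants with disturbances; see, e.g., [10]. Exponential weighting in small-gain arguments is found in [11] and is applied to predictor feedback, in the supremum norm, in [5]. Our mismatch signal is a time shift of the variable $W$ of [7], and Lemma 2.4 is the usual completion of squares, which [7] also uses. Our contribution is the observation that these tools, applied mode by mode, suffice.

Section II states and proves the theorem. Section III evaluates the threshold on an example, and Section IV concludes. The Appendix, which the proof does not use, compares the threshold with that of [7].

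## II. Control Design and Stability Analysis

### A. Switched Plant with Input Delay

The plant is

$$
\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D), \tag{1}
$$

with state $X(t)\in\mathbb R^n$, input $U(t)\in\mathbb R$, and delay $D>0$. The switching signal $\sigma:[0,\infty)\to\{0,\dots,l\}$ is any measurable function, which includes the signals with positive dwell time considered in [7]. The initial data are $X(0)=X_0\in\mathbb R^n$ and $U=U_0$ on $[-D,0)$, with $U_0\in L^2[-D,0]$.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. We fix bounds $|A_i|\le M_A$, $|B_i|\le M_B$, and $|K_i|\le M_K$ for all $i$, where $M_B>0$ and the $K_i$ are the gains below.

### B. Averaged Predictor Feedback

For $t\ge0$, the control law of [7] is

$$
U(t)=\frac1{l+1}\sum_{i=0}^lK_i\hat P_i(t), \tag{2}
$$

$$
\hat P_i(t)=e^{A_iD}X(t)+\int_{t-D}^te^{A_i(t-\theta)}B_iU(\theta)\,d\theta. \tag{3}
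$$

The closed loop has a unique global solution. Indeed, on each interval $[kD,(k+1)D]$ in turn, (1) is a linear equation for $X$ with known $L^2$ forcing. Then (2), (3) is a linear Volterra equation of the second kind for $U$, with continuous kernel and forcing. On $[0,\infty)$, the state $X$ is thus locally absolutely continuous, $U$ is continuous, and (1) holds almost everywhere.

### C. Stability Statement and Proof

**Theorem 2.1.** *Suppose that $P=P^T>0$ and $Q=Q^T>0$ satisfy*

$$
(A_i+B_iK_i)^TP+P(A_i+B_iK_i)\le-Q,\qquad i=0,\dots,l. \tag{4}
$$

*Set $q=\lambda_{\min}(Q)$ and*

$$
\gamma=\frac{2M_B|P|}{q},\qquad g=M_KDe^{M_AD},\qquad
\epsilon^*=\frac1{\gamma+g+\gamma g(1+M_K)}. \tag{5}
$$

*If*

$$
\epsilon:=\max_{i,j}\{|A_i-A_j|,\,|B_i-B_j|,\,|K_i-K_j|\}<\epsilon^*, \tag{6}
$$

*then there are $\rho,\xi>0$, independent of $\sigma$ and of the initial data, such that every solution of (1)–(3) satisfies, for all $t\ge0$,*

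$$
|X(t)|+\sqrt{\int_{t-D}^tU(\theta)^2d\theta}\le\rho\left(|X(0)|+\sqrt{\int_{-D}^0U(\theta)^2d\theta}\right)e^{-\xi t}. \tag{7}
$$

**Remark 2.2.** This contains [7, Theorem 2.1]. The controllability assumed there is not needed, and the Hurwitz property follows from (4). The threshold depends only on $D$, $P$, $Q$, and the bounds $M_A,M_B,M_K$. Proposition A.1 shows that (6) holds whenever the smallness conditions used in the proof in [7] hold.

The proof uses two lemmas about the input reaching the plant and its mismatch with the delay-free feedback,

$$
u(t)=U(t-D),\qquad w(t)=u(t)-K_{\sigma(t)}X(t),\qquad t\ge0. \tag{8}
$$

By (6), we can choose $r>1$, and then $\xi>0$, such that

$$
r^2\epsilon<\epsilon^*,\qquad e^{\xi D}\le r,\qquad q-2\xi|P|\ge q/r. \tag{9}
$$

For $T\ge0$, let $\|f\|_T=\big(\int_0^Te^{2\xi t}|f(t)|^2dt\big)^{1/2}$. This is finite for $f=X,u,w$.

**Lemma 2.3 (bound on the mismatch).** *For every $T\ge0$,*

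$$
\|w\|_T\le\|w\|_D+\epsilon\|X\|_T+\epsilon rg\big(\|X\|_T+\|u\|_T\big). \tag{10}
$$

*Proof.* We may assume $T>D$. For each fixed $i$, write (1) as

$$
\dot X=A_iX+B_iu+d_i,\qquad d_i=(A_\sigma-A_i)X+(B_\sigma-B_i)u.
$$

Then $|d_i|\le\epsilon y$, where $y=|X|+|u|$. For $t\ge D$, variation of constants on $[t-D,t]$ and (3) give

$$
X(t)=\hat P_i(t-D)+\int_0^De^{A_is}d_i(t-s)\,ds. \tag{11}
$$

By (2), $u(t)$ is the average of the $K_i\hat P_i(t-D)$. Hence $w(t)$ is the average over $i$ of

$$
(K_i-K_{\sigma(t)})X(t)-K_i\int_0^De^{A_is}d_i(t-s)\,ds,
$$

and therefore

$$
|w(t)|\le\epsilon|X(t)|+\frac{\epsilon g}{D}\int_0^Dy(t-s)\,ds,\qquad t\ge D. \tag{12}
$$

For $0\le s\le D$, the weighted norm of $y(\cdot-s)$ over $[D,T]$ is at most $e^{\xi s}\|y\|_T\le r\|y\|_T$. By Minkowski's integral inequality, the weighted norm of $w$ over $[D,T]$ is thus at most $\epsilon\|X\|_T+\epsilon rg\|y\|_T$. Adding the norm over $[0,D]$ gives (10). $\blacksquare$

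**Lemma 2.4 (bound on the state).** *With $V=X^TPX$, for every $T\ge0$,*

$$
\frac{2r}{q}e^{2\xi T}V(T)+\|X\|_T^2\le\frac{2r}{q}V(0)+r^2\gamma^2\|w\|_T^2. \tag{13}
$$

*Proof.* By (8), $\dot X=(A_\sigma+B_\sigma K_\sigma)X+B_\sigma w$. From (4), (5), and (9), almost everywhere,

$$
\dot V+2\xi V\le-\frac qr|X|^2+q\gamma|X||w|\le\frac q{2r}\big(r^2\gamma^2|w|^2-|X|^2\big).
$$

Multiply by $(2r/q)e^{2\xi t}$ and integrate over $[0,T]$. $\blacksquare$

*Proof of Theorem 2.1.* Let $N=|X_0|+\|U_0\|_{L^2}$. Below, $c$ denotes constants independent of $T$, $\sigma$, and the initial data. On $[0,D)$ the signal $u$ is a shift of $U_0$, so Gronwall's inequality gives $|X(t)|\le e^{M_AD}(1+M_B\sqrt D)N$ there. Hence $\|w\|_D\le cN$.

From (8) and (13),

$$
\|u\|_T\le M_K\|X\|_T+\|w\|_T,\qquad \|X\|_T\le cN+r\gamma\|w\|_T. \tag{14}
$$

Substituting in (10) and using $r>1$, we obtain

$$
\|w\|_T\le cN+\epsilon\big[r\gamma+rg+r^2\gamma g(1+M_K)\big]\|w\|_T
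\le cN+\frac{r^2\epsilon}{\epsilon^*}\|w\|_T.
$$

Since $r^2\epsilon<\epsilon^*$, it follows that $\|w\|_T\le cN$ for all $T$. Now (13) gives $|X(t)|\le cNe^{-\xi t}$, and (14) gives $\|u\|_T\le cN$ for all $T$. Finally,

$$
\sqrt{\int_{t-D}^tU(\theta)^2d\theta}=\sqrt{\int_t^{t+D}u(s)^2ds}\le e^{-\xi t}\|u\|_{t+D}\le cNe^{-\xi t},
$$

which proves (7). $\blacksquare$

## III. Numerical Example

The example of [7], with its modes relabeled $0$ and $1$, has $D=1$, dwell time $\tau_d=0.2$, and

$$
A_0=\begin{bmatrix}2&1\\0&1\end{bmatrix},\quad
A_1=\begin{bmatrix}2.3&1.1\\0.05&1.2\end{bmatrix},\quad
B_0=\begin{bmatrix}0\\1\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\1.02\end{bmatrix},
$$

$$
K_0=\begin{bmatrix}-12&-6\end{bmatrix},\qquad K_1=\begin{bmatrix}-12.6961&-6.3725\end{bmatrix}.
$$

For $P=\begin{bmatrix}21&4\\4&1\end{bmatrix}$, the left sides of (4) are, to three decimals,

$$
-\begin{bmatrix}12&3\\3&2\end{bmatrix}\quad\text{and}\quad-\begin{bmatrix}6.6&1.8\\1.8&1.8\end{bmatrix},
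$$

so we may take $Q=I$. Then $\gamma\approx44.4$, $g\approx196$, and $\epsilon^*\approx7.6\times10^{-6}$, for any dwell time.

By comparison, the conditions of [7], recalled in (A.1) below, have $\nu_1\approx1.7\times10^{15}$ and $\lambda\ge1.6\times10^4\epsilon$. They require $\epsilon<10^{-12}$ for every choice of $P$ and $Q$. (The value $7\times10^{-5}$ is reported in [7], but we could not recover it from the formulas there.) Both analyses are conservative. Neither certifies the example itself, in which $\epsilon\approx0.79$ and the simulation in [7] converges.

## IV. Conclusions and Discussion

Under a common quadratic Lyapunov function and the closeness condition (6), stability of the averaged predictor feedback follows from identity (11) and the delay-free Lyapunov inequality. The dwell time enters the threshold of [7] through a count of switches, and it disappears here because no count is made. The remaining conservatism comes partly from replacing matrices by their norms. Retaining the kernels $K_ie^{A_is}$ and the structure of the disturbances $d_i$ may give more practical thresholds. We have not treated the controllers of [9] that use dwell-time information.

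## Appendix

Assume the hypotheses of [7], and take $M_A,M_B,M_K$ to be the maxima of the respective norms, as is done there. In our notation, the proof in [7] rests on its inequalities (71),

$$
2e^D\lambda^2\gamma^2(1+D\nu_1)<1,\qquad 2e^D\lambda^2D\nu_1<1. \tag{A.1}
$$

The quantities $\lambda=\lambda(\epsilon)$ and $\nu_1$ are defined in [7, (47), (54), (55), (60)]. Dropping nonnegative terms and factors of at least one from those definitions gives, for every dwell time,

$$
\lambda\ge\epsilon(1+g),\qquad \lambda D\ge\epsilon g,\qquad \nu_1\ge\max\{4M_K^2D,\,2\}. \tag{A.2}
$$

**Proposition A.1.** *Conditions (A.1) imply (6).*

*Proof.* By (5) and (A.2),

$$
\frac{\epsilon}{\epsilon^*}=\gamma\epsilon(1+g)+\gamma M_K\epsilon g+\epsilon g\le\lambda\gamma(1+DM_K)+\lambda D.
$$

By (A.2) and the Cauchy–Schwarz inequality,

$$
1+DM_K\le1+\tfrac12\sqrt{D\nu_1}\le\sqrt{\tfrac54(1+D\nu_1)}.
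$$

Using (A.1), $\nu_1\ge2$, and Cauchy–Schwarz again, we get

$$
\frac{\epsilon}{\epsilon^*}<e^{-D/2}\left(\sqrt{\tfrac58}+\tfrac12\sqrt D\right)\le\sqrt{\tfrac78(1+D)e^{-D}}<1.\qquad\blacksquare
$$

We compare with (A.1) because the displayed threshold [7, (62)] has $D\nu_1$ where the first inequality of (A.1) requires $1+D\nu_1$. The omitted term is needed. For $n=1$, $A_0=A_1=0$, $B_0=-B_1=1$, $K_i=-B_i$, $P=1$, and $Q=2$, that formula admits $\epsilon=2$ when $D$ is small and the dwell time is fixed. Yet $X\equiv1$, $U\equiv0$ solves (1)–(3).
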